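# A Short Proof of the Fast Rate for Kernel Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of Blanchard, Bousquet and Zwald, the localized bound on the excess reconstruction error of kernel PCA. The theorem is obtained under its original assumptions, for all sample sizes and confidence levels, with multiple eigenvalues allowed and with no larger constants. The simplification has two sources: (1) a Gaussian shift and an identity for the polynomial $1+y+y^2$ take the place of Talagrand's inequality and local Rademacher complexities, and (2) the infimum over spectral cut-offs follows from the subadditivity of a concave function. The only tail inequality used is Markov's. A few more lines give the fast rate for empirically recentered data.

## 1 Introduction

Kernel PCA maps a sample of size $n$ into a Hilbert space and selects the $d$-dimensional subspace $\widehat V_d$ that approximates it best. The quality of this choice is measured by comparing its reconstruction error $R(\widehat V_d)$ with that of an optimal subspace $V_d$. Shawe-Taylor, Williams, Cristianini, and Kandola (2005) obtained bounds of order $n^{-1/2}$. Blanchard, Bousquet, and Zwald (2007, Theorem 4.2), hereafter BBZ, showed that a spectral gap gives faster rates. In the notation of Section 2, they proved that with probability at least $1-e^{-\xi}$,

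$$
R(\widehat V_d)-R(V_d)\le 7\inf_{h\ge0}\left\{\frac{B_dh}{n}+4\sqrt{\frac dn\sum_{j>h}\lambda_j(K_2)}\right\}+\frac{\xi(22M+6B_d)}{n}. \tag{1}
$$

Their proof invokes the localization theorem of Bartlett, Bousquet, and Mendelson (2005), which rests on Talagrand's concentration inequality. To apply it, they bound the variance of the excess loss, estimate Rademacher averages over intersections of ellipsoids, and solve a fixed point equation. Reiß and Wahl (2020) later found a very short argument for bounds in expectation. As Section 5 shows, that argument does not yield (1).

We prove (1) from first principles, with two changes of method.

- **No empirical process theory.** We average a product of $n$ quadratic factors over a Gaussian parameter and apply Markov's inequality once. Shifting the parameter then gives a Bernstein-type bound for all subspaces simultaneously. This is the PAC-Bayesian method of Catoni and Giulini (2017). A polynomial identity lets us apply it to the ordinary sample mean, with no truncation and no remainder term.

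- **No splitting of the space.** We prove a bound involving only the trace and the norm of $K_2$. This simpler bound already implies (1) for every $h$.

Section 2 fixes the notation and Section 3 proves the deviation inequality. Section 4 deduces (1) and treats recentering. Section 5 compares the argument with earlier work. Two lemmas of linear algebra are proved in Appendix A.

## 2 Preliminaries

### 2.1 Hilbert-Schmidt operators and Gaussian shifts

All Hilbert spaces are real and separable. The Hilbert-Schmidt operators on $\mathcal H$ form a Hilbert space $\mathrm{HS}(\mathcal H)$ with inner product $\langle S,T\rangle=\operatorname{tr}(S^*T)$, and an unmarked norm of an operator refers to this space. We write $f\otimes f^*$ for the operator $h\mapsto\langle f,h\rangle f$, and $\Pi_V$ for the orthogonal projector onto $V$.

Let $(e_j)$ be an orthonormal basis of a Hilbert space, whose vectors we identify with their coordinates. Let $g=(g_j)$ be independent standard Gaussian variables, and put $g(y)=\sum_jg_j\langle y,e_j\rangle$, with value $0$ where the series diverges. This is jointly measurable in $(g,y)$. For fixed $y$ and $v$, the series converges almost surely, $g(y)$ has law $\mathcal N(0,\|y\|^2)$, and $(g+v)(y)=\langle v,y\rangle+g(y)$ almost surely.

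For every vector $v$ and every measurable $F\ge0$,

$$
\mathbb E_gF(g)=\mathbb E_g\left[F(g+v)\,e^{-g(v)-\|v\|^2/2}\right]. \tag{2}
$$

This is the Cameron-Martin formula (Bogachev, 1998, Chapter 2). In finite dimension it is the change of variables $g\mapsto g+v$.

### 2.2 Main framework and assumptions

Let $X,X',X_1,\dots,X_n$ be independent with law $P$. We write $Pf=\mathbb Ef(X)$ and $P_nf=\frac1n\sum_if(X_i)$. If $f$ depends on the sample, it is held fixed in $Pf$. Let $k$ be a positive definite kernel with reproducing kernel Hilbert space $\mathcal H$, and let $\varphi_x=k(x,\cdot)$. The assumption of BBZ is:

**(A)** *$\mathcal H$ is separable, each $k(x,\cdot)$ is measurable, and $k(X,X)\le M$ almost surely.*

**Reconstruction error.** Put $C_x=\varphi_x\otimes\varphi_x^*$ and $C_1=\mathbb EC_X$. Then $\langle\Pi_V,C_x\rangle=\|\Pi_V\varphi_x\|^2$ and $\langle C_x,C_y\rangle=k^2(x,y)$. On the set $\mathcal V_d$ of $d$-dimensional subspaces of $\mathcal H$, define

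$$
R(V)=P\|\varphi_X-\Pi_V\varphi_X\|^2=P\big[k(X,X)-\langle\Pi_V,C_X\rangle\big].
$$

Define $R_n$ in the same way from $P_n$, and let $\widehat V_d$ be any minimizer of $R_n$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the largest eigenvalues of $C_1$, counted with multiplicity. By Fan's maximum principle (Fan, 1949), $R$ is minimized by any subspace $V_d$ spanned by orthonormal eigenvectors for $\lambda_1,\dots,\lambda_d$. We assume that $1\le d<\dim\mathcal H$ and that $C_1$ is not a multiple of the identity, since otherwise every element of $\mathcal V_d$ is optimal.

**The gap.** Let $\gamma^+$ and $\gamma^-$ be the distances from $\lambda_d$ to the nearest strictly larger and strictly smaller eigenvalue of $C_1$, with value $+\infty$ if there is none. The gap in (1) is

$$
\gamma_d=\begin{cases}\gamma^-&\text{if }\lambda_d>\lambda_{d+1},\\ \min(\gamma^+,\gamma^-)&\text{if }\lambda_d=\lambda_{d+1}.\end{cases}
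$$

**The squared kernel.** Let $K_2$ be the integral operator on $L_2(P)$ with kernel $k^2$, and let $\lambda_j(K_2)$ be its eigenvalues in nonincreasing order. Set

$$
\tau=\mathbb E\|C_X\|^2=\mathbb Ek^2(X,X),\qquad b_d=\frac{2\lambda_1(K_2)}{\gamma_d},\qquad B_d=\frac{2\sqrt{\mathbb Ek^4(X,X')}}{\gamma_d}.
$$

The following standard facts are checked in Appendix A.1.

**Lemma 2.1.** *Under Assumption* **(A)**, *we have $\sum_j\lambda_j(K_2)=\tau$ and $b_d\le B_d$. Moreover, $P\langle U,C_X\rangle^2\le\lambda_1(K_2)\|U\|^2$ for all $U\in\mathrm{HS}(\mathcal H)$.*

## 3 A General Deviation Inequality

All the probabilistic work is done in this section.

**Theorem 3.1.** *Let $Z,Z_1,\dots,Z_n$ be i.i.d. in a Hilbert space, with $\mathbb E\|Z\|^2<\infty$. Fix $a,t,\xi>0$. With probability at least $1-e^{-\xi}$, every vector $u$ with $\max_i|\langle u,Z_i\rangle|\le a/3$ satisfies*

$$
(P_n-P)\langle u,Z\rangle\le\frac{P\langle u,Z\rangle^2}{a}+t\,\mathbb E\|Z\|^2+\frac{\|u\|^2}{2nt}+\frac{a\xi}{n}. \tag{3}
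$$

*Proof.* Let $q(y)=1+y+y^2$, so that $q\ge3/4$. If $|y|\le1/3$, then $q(y)\ge e^y$ and $1-2y-2y^2\ge0$. Hence, for every real $z$,

$$
q(y+z)\,q(y-z)=q(y)^2+(1-2y-2y^2)z^2+z^4\ge e^{2y}.
$$

Taking logarithms and using symmetry, we get for any centered Gaussian variable $\zeta$, whatever its variance,

$$
\mathbb E\log q(y+\zeta)\ge y\qquad(|y|\le1/3). \tag{4}
$$

Put $Y=\sqrt{t/a}\,Z$ and $Y_i=\sqrt{t/a}\,Z_i$. With $g$ as in Section 2.1, independent of these variables, define

$$
m(g)=\mathbb E_Y\,q(g(Y)),\qquad \Lambda=\mathbb E_g\prod_{i=1}^n\frac{q(g(Y_i))}{m(g)}.
$$

By Tonelli's theorem, for every $v$,

$$
\mathbb E_g\,m(g+v)=1+P\langle v,Y\rangle+P\langle v,Y\rangle^2+\mathbb E\|Y\|^2. \tag{5}
$$

In particular, $m(g)$ is almost surely finite. Given $g$, the $n$ factors in $\Lambda$ are independent with mean one, so $\mathbb E\Lambda=1$. By Markov's inequality, $\log\Lambda\le\xi$ with probability at least $1-e^{-\xi}$.

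Fix a sample in this event and a vector $u$ as in the statement. Put $v=u/\sqrt{at}$, so that $|\langle v,Y_i\rangle|\le1/3$. Apply (2) to $\Lambda$, and then Jensen's inequality:

$$
\begin{aligned}
\xi\ge\log\Lambda&\ge\sum_{i=1}^n\mathbb E_g\log q\big(\langle v,Y_i\rangle+g(Y_i)\big)-n\,\mathbb E_g\log m(g+v)-\frac{\|v\|^2}{2}\\
&\ge\sum_{i=1}^n\langle v,Y_i\rangle-n\Big(P\langle v,Y\rangle+P\langle v,Y\rangle^2+\mathbb E\|Y\|^2\Big)-\frac{\|v\|^2}{2}.
\end{aligned}
$$

The logarithms are integrable because their arguments are integrable and at least $3/4$. The second line uses (4), the inequality $\log m\le m-1$, and (5). Since $\langle v,Y\rangle=\langle u,Z\rangle/a$, multiplying by $a/n$ gives (3). □

**Remark.** The event $\{\log\Lambda\le\xi\}$ does not involve $u$, so $u$ may depend on the sample in any way.

## 4 Application to Kernel-PCA

### 4.1 Uncentered Case

**Theorem 4.1.** *Under Assumption* **(A)**, *for every $\xi>0$, with probability at least $1-e^{-\xi}$,*

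$$
R(\widehat V_d)-R(V_d)\le\min\left\{\frac{12\tau}{n\gamma_d},\,3\sqrt{\frac{d\tau}{n}}\right\}+\frac{6\max(M,b_d)\,\xi}{n}. \tag{6}
$$

*On the same event,*

$$
R(\widehat V_d)-R(V_d)\le\inf_{h\ge0}\left\{\frac{6B_dh}{n}+3\sqrt{\frac dn\sum_{j>h}\lambda_j(K_2)}\right\}+\frac{6(M+B_d)\,\xi}{n}, \tag{7}
$$

*and therefore (1) holds.*

We need the fact that a nearly optimal subspace lies near an optimal one. It is proved in Appendix A.2.

**Lemma 4.2.** *For every $V\in\mathcal V_d$ there is $H\in\mathcal V_d$ with $R(H)=R(V_d)$ and*

$$
\tfrac12\|\Pi_V-\Pi_H\|^2\le\min\left\{d,\ \frac{R(V)-R(V_d)}{\gamma_d}\right\}.
$$

*Proof of Theorem 4.1.* Write $\mathcal E=R(\widehat V_d)-R(V_d)$. Take $H$ from Lemma 4.2 with $V=\widehat V_d$, and put $U=\Pi_{\widehat V_d}-\Pi_H$. The optimality of $\widehat V_d$ and of $H$, together with Lemmas 2.1 and 4.2, gives

$$
P_n\langle U,C_X\rangle\ge0,\qquad P\langle U,C_X\rangle=-\mathcal E,\qquad P\langle U,C_X\rangle^2\le b_d\,\mathcal E. \tag{8}
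$$

Almost surely, each $\langle U,C_{X_i}\rangle$ is a difference of two numbers in $[0,M]$. We may thus apply Theorem 3.1 in $\mathrm{HS}(\mathcal H)$ with $Z=C_X$, $u=U$ and $a=3\max(M,b_d)$. For fixed $t>0$, with probability at least $1-e^{-\xi}$,

$$
\mathcal E\le\frac{\mathcal E}{3}+t\tau+\frac{\min(d,\mathcal E/\gamma_d)}{nt}+\frac{a\xi}{n}. \tag{9}
$$

The choices $t=6/(n\gamma_d)$ and $t=\sqrt{d/(n\tau)}$ give, respectively,

$$
\mathcal E\le\frac{12\tau}{n\gamma_d}+\frac{2a\xi}{n}\qquad\text{and}\qquad\mathcal E\le3\sqrt{\frac{d\tau}{n}}+\frac{3a\xi}{2n}.
$$

Both right-hand sides are deterministic, so we can select the better $t$ before drawing the sample. This proves (6).

The function $\omega(s)=\min\{12s/(n\gamma_d),\,3\sqrt{ds/n}\}$ is concave on $[0,\infty)$ and vanishes at $0$, so it is subadditive. Since $\tau=\sum_j\lambda_j(K_2)$, for every integer $h\ge0$,

$$
\omega(\tau)\le\omega\Big(\sum_{j\le h}\lambda_j(K_2)\Big)+\omega\Big(\sum_{j>h}\lambda_j(K_2)\Big)\le\frac{6b_dh}{n}+3\sqrt{\frac dn\sum_{j>h}\lambda_j(K_2)}.
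$$

As $b_d\le B_d$, (7) follows. □

**Comments.** The coefficients $7,28,22,6$ in (1) become $6,3,6,6$ in (7). For fixed $P$, $d$ and $\xi$, the bound (6) is of order $1/n$ however slowly the eigenvalues of $K_2$ decay. This agrees with the bounds in expectation of Reiß and Wahl (2020).

### 4.2 Recentered Case

BBZ treat localization and recentering separately and leave their combination open. Here it costs one more application of Theorem 3.1.

Let $\mu=\mathbb E\varphi_X$ and $\overline\varphi_x=\varphi_x-\mu$. Define $\overline C_x$, $\overline R$, $\overline V_d$, $\overline\gamma_d$, $\overline\tau$ and $\overline b_d$ as in Section 2.2, using $\overline\varphi$ and the kernel $\langle\overline\varphi_x,\overline\varphi_y\rangle$, and exclude the same trivial cases. Let $\widetilde V_d$ minimize the empirical reconstruction error of the vectors $\varphi_{X_i}-P_n\varphi_X$.

**Theorem 4.3.** *Under Assumption* **(A)**, *for every $\xi>0$, with probability at least $1-2e^{-\xi}$,*

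$$
\overline R(\widetilde V_d)-\overline R(\overline V_d)\le\min\left\{\frac{12\overline\tau}{n\overline\gamma_d},\,3\sqrt{\frac{d\overline\tau}{n}}\right\}+\frac{6\max(4M,\overline b_d)\,\xi}{n}+\frac{6M(1+4\xi)}{n}.
$$

*Proof.* Put $\delta=P_n\varphi_X-\mu$. The recentered empirical covariance is $P_n\overline C_X-\delta\otimes\delta^*$. The proof of (6) uses only that $\varphi$ is a bounded measurable map into $\mathcal H$. We repeat it for $\overline\varphi$, whose squared norm is at most $4M$. The only change is that the first inequality of (8) becomes

$$
P_n\langle U,\overline C_X\rangle\ge\langle U\delta,\delta\rangle\ge-\|\delta\|^2.
$$

This adds $\|\delta\|^2$ to the right-hand side of (9), and hence at most $2\|\delta\|^2$ to that of (6).

Since $|\langle\delta,\varphi_{X_i}\rangle|\le2M$, Theorem 3.1 also applies with $Z=\varphi_X$, $u=\delta$, $a=6M$ and $t=3/(2n)$. With probability at least $1-e^{-\xi}$,

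$$
\|\delta\|^2\le\frac{\|\delta\|^2}{6}+\frac{3M}{2n}+\frac{\|\delta\|^2}{3}+\frac{6M\xi}{n}.
$$

Thus $2\|\delta\|^2\le6M(1+4\xi)/n$, and a union bound completes the proof. □

## 5 Conclusion and Discussion

**Comparison with Previous Work.** Theorem 3.1 and the subadditivity step replace Appendices B and C of BBZ, along with the concentration theory on which those depend. Lemma 4.2 is the geometric content of their Lemma A.3. Our construction of $H$ follows theirs, with a shorter verification. When $\lambda_d>\lambda_{d+1}$, it is also the curvature lemma of Vu and Lei (2013).

The simplest related argument known to us is Proposition 2.2 of Reiß and Wahl (2020). With $\Delta=P_nC_X-C_1$, it uses curvature and the Cauchy-Schwarz inequality to obtain

$$
R(\widehat V_d)-R(V_d)\le\min\left\{\sqrt{2d}\,\|\Delta\|,\ \frac{2\|\Delta\|^2}{\lambda_d-\lambda_{d+1}}\right\}. \tag{10}
$$

The form of the minimum in (6) comes from there. However, (10) gives no fast rate when $\lambda_d=\lambda_{d+1}$. Even when $\lambda_d>\lambda_{d+1}$, no tail bound on $\|\Delta\|$ turns (10) into (1).

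To see this, take orthonormal vectors $e_0,\dots,e_d$. Let $\varphi_X=e_0$ with probability $d^{-3}$, and otherwise let $\varphi_X$ be uniform on $\{d^{-1/2}e_j:1\le j\le d\}$. Then $M=1$ and, as $d\to\infty$, we have $\gamma_d\sim\tau\sim d^{-2}$ and $B_d\sim2d^{-1/2}$. For $\xi=4n\log d$, the right-hand side of (1) is $O(\log d)$. Yet with probability $d^{-3n}>e^{-\xi}$ all the $\varphi_{X_i}$ equal $e_0$, and the right-hand side of (10) is then asymptotic to $\sqrt{2d}$. The Cauchy-Schwarz step discards the bound $|\langle U,C_x\rangle|\le M$, which Theorem 3.1 retains. The finer results of Reiß and Wahl (2020) and of Milbradt and Wahl (2019) are formulated under a sub-Gaussian condition that **(A)** does not imply.

The Gaussian change of measure and the computation (5) follow Catoni and Giulini (2017, Propositions 2.1 and 3.3), who analyze a robust mean estimator built from a bounded influence function. Zhivotovskiy (2021) applies the method to ordinary sums of random matrices and tensors. Comparisons between a truncation function and the averaged logarithm of a quadratic, with a correction term, appear in that paper and in Giulini (2015). Our additions are the observation (4) that no correction is needed under symmetric noise, and the resulting derivation of (1). We claim no novelty for Bernstein-type bounds of the form (3) as such.

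**Open issues.** Like (1), the bound (6) deteriorates when the gap is small but nonzero, even though exchanging two nearly equal eigenvalues costs little reconstruction error. It would be interesting to know whether a non-isotropic Gaussian in Section 3 gives, under **(A)** alone, bounds that weight each pair of eigenvalues separately.

## A Additional proofs

### A.1 Proof for section 2

*Proof of Lemma 2.1.* Define $S:\mathrm{HS}(\mathcal H)\to L_2(P)$ by $(SU)(x)=\langle U,C_x\rangle$. By Parseval's identity, its squared Hilbert-Schmidt norm is $\mathbb E\|C_X\|^2=\tau$. Its adjoint is $S^*f=\mathbb E[f(X)C_X]$, so $SS^*=K_2$. Hence $K_2$ is positive, $\operatorname{tr}K_2=\tau$, and $\|SU\|^2\le\lambda_1(K_2)\|U\|^2$. Finally, $\lambda_1(K_2)^2\le\|K_2\|^2=\mathbb Ek^4(X,X')$. □

### A.2 Proof for section 4

*Proof of Lemma 4.2.* We use repeatedly that $\operatorname{tr}(ST)\ge0$ when $S$ and $T$ are positive and one of them has finite rank. In particular, every $H\in\mathcal V_d$ satisfies

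$$
\tfrac12\|\Pi_V-\Pi_H\|^2=d-\operatorname{tr}(\Pi_H\Pi_V)\le d.
$$

Write $I=A+N+L$, where $A,N,L$ are the spectral projectors of $C_1$ for the eigenvalues above, equal to, and below $\lambda_d$. Let $\ell=d-\operatorname{rank}A$. Both $V\cap\ker A$ and the range of $N$ have dimension at least $\ell$. Choose an $\ell$-dimensional subspace $V'\subset V\cap\ker A$, and then an $\ell$-dimensional subspace $W$ with $NV'\subset W\subset\operatorname{range}N$. Define $H$ by $\Pi_H=A+\Pi_W$. It is spanned by eigenvectors for $\lambda_1,\dots,\lambda_d$, so $R(H)=R(V_d)$.

Put $D=C_1-\lambda_dI$, $\alpha=\operatorname{tr}(A(I-\Pi_V))$ and $\beta=\operatorname{tr}(L\Pi_V)$. Since $\operatorname{tr}\Pi_H=\operatorname{tr}\Pi_V$ and $DN=0$,

$$
R(V)-R(H)=\operatorname{tr}\big(D(\Pi_H-\Pi_V)\big)=\operatorname{tr}\big(DA(I-\Pi_V)\big)+\operatorname{tr}\big((-DL)\Pi_V\big). \tag{11}
$$

Here $DA\ge0$ and $-DL\ge\gamma_dL$.

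If $\lambda_d>\lambda_{d+1}$, then $\Pi_H=I-L$. Thus $d-\operatorname{tr}(\Pi_H\Pi_V)=\beta$, while (11) is at least $\gamma_d\beta$, as required.

If $\lambda_d=\lambda_{d+1}$, then also $DA\ge\gamma_dA$, so (11) is at least $\gamma_d(\alpha+\beta)$. For $v\in V'$ we have $\Pi_Wv=Nv=v-Lv$. Together with $\Pi_{V'}\le\Pi_V$, this gives

$$
\operatorname{tr}(\Pi_W\Pi_V)\ge\operatorname{tr}(\Pi_W\Pi_{V'})=\ell-\operatorname{tr}(L\Pi_{V'})\ge\ell-\beta.
$$

Therefore $d-\operatorname{tr}(\Pi_H\Pi_V)=\alpha+\ell-\operatorname{tr}(\Pi_W\Pi_V)\le\alpha+\beta$. □
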